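\documentclass[leqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bO}{\mathbb{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\vep}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Hidden regular variation with random coefficients]{Hidden regular variation of moving averages with dominated random coefficients: a hierarchy of Kesten indices}
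\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The stationary solution of $X_k=A_kX_{k-1}+Z_k$ in $\R^d$ is an MA($\infty$) process with random coefficients. Kesten's theorem expresses its tail index through the largest singular value of the products of the $A_k$. We show that the other singular values produce hidden regular variation. Let the matrices be dominated of index $p$, as uniformly positive matrices are for $p=1$, and satisfy moment, irreducibility and non-arithmeticity conditions. Let the innovations have a bounded, sufficiently fast decaying density which is bounded below near the origin. If some product of the matrices has $p+1$ eigenvalues outside the unit circle, then the solution is regularly varying off an explicit cone of $p$-planes. The normalization is a pure power, whose index is determined by the first $p+1$ singular values, and we identify the support of the limit. For totally positive matrices under these conditions, each number of sign changes of the vector has its own tail index. We also find the hidden limit for independent innovations with a heavier Pareto tail.
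\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the extremes of the process
\begin{equation}\label{ma}
X_k=\sum_{j=0}^{\infty}A_kA_{k-1}\cdots A_{k-j+1}Z_{k-j},\qquad k\in\mathbb Z,
\end{equation}
where the pairs $(A_k,Z_k)\in GL_d(\R)\times\R^d$ are i.i.d. It is the stationary solution of $X_k=A_kX_{k-1}+Z_k$. Two sources of heavy tails are classical. A moving average can inherit regular variation from its innovations; see \cite{DR} for constant coefficients and \cite{RW,HS} for random ones. Alternatively, rare long periods of expansion can create a Pareto tail out of light-tailed input. This was discovered by Kesten \cite{K73} and developed in \cite{Goldie,GLP}; the book \cite{BDM} gives an account. For strongly irreducible and proximal matrices, under moment and non-degeneracy conditions, Guivarc'h and Le Page \cite[Theorem C]{GLP} proved that $u^{\kappa_1}P[X_0/u\in\cdot\,]$ has a non-zero limit, where $\kappa_1$ is Kesten's index.

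That limit lives on the cone $\bC_1$ over the limit set of the matrices, which may be a small part of the space. For positive matrices, for example, it gives mass zero to the event that one coordinate is very large and another is very negative. Hidden regular variation \cite{R02,LRR} deals with such events by removing the cone and looking for a second limit on a finer scale. Resnick and Roy \cite{RR} showed that for finite moving averages with constant coefficients this step can be repeated indefinitely, with one more large innovation at each level. For infinite order they met an obstacle, namely that innovations can recede into the remote past. We show that when the coefficients are random, the remote past creates a hierarchy of its own, even if the innovations are Gaussian.

Here is a simple case of our main theorem. Let $d=2$ and $A=\exp(N)\operatorname{diag}(e,1)$, where $N$ is normal with mean $-2$ and variance $2$, and let $Z$ be an independent standard normal vector. By \cite{Goldie}, the coordinates $X(1),X(2)$ of $X=X_0$ have tail indices $1$ and $2$. Yet
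\begin{equation}\label{example}
P\big[\,|X(1)|\le u<|X(2)|\,\big]\sim c\,u^{-1-\sqrt2},\qquad c>0 .
\end{equation}
A period of expansion that makes $X(2)$ large stretches the first direction much more. The event therefore also requires a cancellation, and the cost of the cancellation enters the exponent.

In general, let $s_1\ge\dots\ge s_d$ denote singular values, put $\Pi_n=A_1\cdots A_n$, and define
\begin{equation}\label{kj}
k_j(s)=\limsup_{n\to\infty}\bigg(E\bigg[s_j(\Pi_n)^s\prod_{i<j}\frac{s_j(\Pi_n)}{s_i(\Pi_n)}\bigg]\bigg)^{1/n},\qquad
\kappa_j=\sup\{s>0:k_j(s)<1\}.
\end{equation}
For $j=1$ this is Kesten's index. For $j>1$ the product, which resembles the singular value function of \cite{Falconer}, is the cost of cancelling $j-1$ directions. Theorem \ref{main} says that $u^{\kappa_{p+1}}P[X/u\in\cdot\,]$ converges off a cone $\bC_p$ of $p$-planes. It assumes domination of index $p$, conditions of moments, irreducibility and non-arithmeticity, and a density of the innovations that is $O((1+|z|)^{-d-\alpha})$ with $\alpha>\kappa_{p+1}$. If that density is bounded below near the origin, the support of the limit is exactly $\bC_{p+1}\setminus\bC_p$. Theorem \ref{heavy} treats independent innovations with a Pareto tail of index $\alpha<\kappa_{p+1}$.

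The closest earlier work is that of Damek and Mentemeier \cite{DM}. They prove hidden regular variation off the axes for diagonal matrices with two asymptotically independent blocks, using two-dimensional renewal theory, and their normalization has a logarithmic factor. They contrast this with the irreducible models in the literature, where they do not expect hidden regular variation. Our theorem shows that it does occur in irreducible models, including positive matrices with signed innovations. Exterior powers also appear in the study of matrix-valued perpetuities in \cite{KS}. To our knowledge the indices $\kappa_j$, $j\ge2$, and the corresponding limits are new.

Section 2 fixes the notion of convergence and develops the geometry of dominated products. The main theorem is stated in Section 3.1. Its proof uses a renewal theorem (Section 3.2) and estimates for the series (Section 3.3), and is completed in Section 3.4. Section 3.5 treats heavy-tailed innovations, and Section 3.6 gives applications.

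\section{Basics of $\M_{\bO}$-convergence and dominated products}

Throughout, $d\ge2$ and $1\le p<d$. The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such constants.

\subsection{$\M_{\bO}$-convergence}
Let $\bC\subset\R^d$ be a closed cone and $\bO=\R^d\setminus\bC$. We use the framework of \cite{LRR} with the complete metric on $\R^d$ whose length element is $|\ud x|/(1+|x|)$. A set is then bounded away from $\bC$ exactly when it lies in
\[
K_\vep=\{x:\dist(x,\bC)\ge\vep(1+|x|)\}
\]
for some $\vep>0$, where $\dist$ is Euclidean distance. The space $\M(\bO)$ consists of the Borel measures on $\bO$ that are finite on every $K_\vep$. Convergence is tested on bounded continuous functions supported in some $K_\vep$, and uniformly continuous ones suffice.

The way a cone is removed matters, as is stressed in \cite{BMM}. In the example \eqref{example} the set $\{|x(2)|>1\}$ is at positive Euclidean distance from the first axis, but its probability decays like $u^{-2}$. So Euclidean neighborhoods cannot be used in our theorem.

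Suppose that $u^\kappa Ef(X/u)$ has a finite limit as $u\to\infty$ for every $f\in C_c(\bO)$, where $\kappa>0$. The limit is then a Radon measure $\mu$ with $\mu(t\,\cdot)=t^{-\kappa}\mu$, and the convergence holds in $\M(\bO)$. Indeed, $K_\vep\cap\{|x|\ge r\}$ is covered by the dilates $2^krK$, $k\ge0$, of one compact set $K\subset\bO$, and so contributes $O(r^{-\kappa})$. We therefore only consider compactly supported test functions.

\subsection{Limit cones and domination}
Let $\cA$ be the support in $GL_d(\R)$ of the law of $A$. Let $\Gamma_n$ be the set of products of $n$ elements of $\cA$, with $\Gamma_0=\{I\}$, and put
\[
\Gamma=\bigcup_{n\ge0}\Gamma_n,\qquad \Gamma_+=\{tg:t>0,\ g\in\Gamma\}.
\]
Order the eigenvalues so that $|\lambda_1(g)|\ge\dots\ge|\lambda_d(g)|$, and set $\lambda_{d+1}=0$. Call $g$ \emph{$j$-proximal} if $|\lambda_j(g)|>|\lambda_{j+1}(g)|$, and in that case let $E_j(g)$ be the spectral subspace of $\lambda_1,\dots,\lambda_j$. Let $\Lambda_j$ be the smallest closed $\Gamma$-invariant family of $j$-planes that contains $E_j(g)$ for all $j$-proximal $g\in\Gamma$. The \emph{$j$-th limit cone} $\bC_j$ is the union of the planes in $\Lambda_j$. In particular $\bC_d=\R^d$.

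\begin{definition}\label{dom}
The set $\cA$ is dominated of index $p$ if there are non-empty compact families $\cV$ of $p$-planes and $\cW$ of $(d-p)$-planes, and constants $C$ and $\tau<1$, such that for all $V\in\cV$, $W\in\cW$ and $g\in\Gamma_n$ we have $V\cap W=\{0\}$, $gV\in\cV$, $g^{-1}W\in\cW$, and
\[
|gw|\le C\tau^n|gv|\quad\text{for all unit vectors } v\in V,\ w\in g^{-1}W.
\]
\end{definition}

If $\{a/\|a\|:a\in\cA\}$ is relatively compact in $GL_d(\R)$, domination is equivalent to a bound $s_{p+1}/s_p\le C\tau^n$ on $\Gamma_n$, by \cite[Theorem B and its proof]{BG}. Call $\cA$ \emph{uniformly positive} if its matrices have positive entries and the ratio of two entries of the same matrix is at most a fixed $K$. Such a set is dominated of index $1$, by Birkhoff's contraction of Hilbert's projective metric. Here $\cV$ consists of the lines spanned by positive vectors whose entries have ratios at most $K$, and $\cW$ of their orthogonal complements.

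Assume domination of index $p$ for the rest of this section. Splitting vectors along $V\oplus g^{-1}W$ shows that $g\cV$ and $g^{-1}\cW$ have diameter $O(\tau^n)$ for $g\in\Gamma_n$. Hence each $g\in\Gamma\setminus\{I\}$ fixes planes $V_g=\lim g^kV\in\cV$ and $W_g=\lim g^{-k}W\in\cW$, and domination gives $V_g=E_p(g)$. Thus $\Lambda_p\subset\cV$, and we may take $\cV=\Lambda_p$.

\subsection{Block factorization}
Change the basis so that $V_0=\R^p\times\{0\}\in\cV$ and $W_0=\{0\}\times\R^{d-p}\in\cW$, and write $x=(x',x'')$ accordingly. This does not affect \eqref{kj}. Since $gV_0\cap W_0=\{0\}$, every $g\in\Gamma_+$ factors uniquely as
\begin{equation}\label{ldu}
g=\begin{pmatrix}I&0\\L&I\end{pmatrix}
\begin{pmatrix}M^{-1}&0\\0&S\end{pmatrix}
\begin{pmatrix}I&U\\0&I\end{pmatrix}.
\end{equation}
Here $gV_0=\{(x',Lx')\}$ and $g^{-1}W_0=\{(-Ux'',x'')\}$. By compactness and transversality, $L$ and $U$ are bounded on $\Gamma_+$, and so are $(I+U_1L_2)^{-1}$ and $(I+L_2U_1)^{-1}$ for $g_1,g_2\in\Gamma_+$. Domination gives $\|S\|\,\|M\|\le C\tau^n$ on $\Gamma_n$. Put
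\[
\sigma(g)=\|S\|,\qquad J(g)=|\det M|^{-1},\qquad \chi(g)=\sigma(g)^p/J(g).
\]
Then $\chi(tg)=\chi(g)$, and
\begin{equation}\label{sv}
\sigma\asymp s_{p+1},\qquad J\asymp s_1\cdots s_p,\qquad \chi\le C\tau^n\ \text{ on }\Gamma_n .
\end{equation}
Block multiplication gives the factors of $g_1g_2$:
\begin{equation}\label{prod}
\begin{aligned}
L&=L_1+S_1L_2(I+U_1L_2)^{-1}M_1,& M&=M_2(I+U_1L_2)^{-1}M_1,\\
U&=U_2+M_2(I+U_1L_2)^{-1}U_1S_2,& S&=S_1(I+L_2U_1)^{-1}S_2 .
\end{aligned}
\end{equation}
We will constantly use the consequences
\begin{equation}\label{submult}
J(g_1g_2)\asymp J(g_1)J(g_2),\qquad \sigma(g_1g_2)\le C_0\,\sigma(g_1)\sigma(g_2),
\end{equation}
where $C_0\ge1$ is fixed. If a random vector $Y$ has density $\rho$, a change of variables gives
\begin{equation}\label{cov}
J(g)\,Ef(gY)=\iint f(x',Lx'+Sy'')\,\rho(Mx'-Uy'',y'')\,\ud x'\,\ud y''.
\end{equation}

The right side of \eqref{cov} makes sense for singular $M$ and $S$, which suggests a completion of $\Gamma_+$. Identify $g$ with $(L,U,M,S)$, and let $\Gb$ consist of the points $\zeta$ in the closure of $\Gamma_+$ with $\sigma(\zeta)=\|S\|>0$. Scalars act by $t\zeta=(L,U,M/t,tS)$. The set $\cX=\{\xi\in\Gb:\sigma(\xi)=1\}$ is compact, and $(\xi,t)\mapsto e^t\xi$ identifies $\cX\times\R$ with $\Gb$. Uniform continuity on $\Gb$ refers to this identification.

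Formula \eqref{prod} extends continuously to $\zeta_1,\zeta_2\in\Gb$. The product lies in $\Gb$ unless $\sigma(\zeta_1\zeta_2)=0$, which cannot happen when one factor is in $\Gamma_+$. Put $\Delta(\zeta_1,\zeta_2)=|\det(I+U_1L_2)|$, so that $J(g_1g_2)=\Delta(g_1,g_2)J(g_1)J(g_2)$. Finally, let
\[
F(\zeta)=\{(x',Lx'+Sy''):x'\in\R^p,\ y''\in\R^{d-p}\}.
\]
This subspace has dimension at least $p+1$. By \eqref{ldu} and \eqref{prod}, $F(g\zeta)=gF(\zeta)$ for $g\in\Gamma_+$.

\begin{lemma}\label{geom}
(i) For $g_1,g_2\in\Gamma_+$ and $z\in\R^d$ we can write $g_1z=g_1g_2v+w$ with $v\in V_0$, $|v|\le C|z|/\sigma(g_2)$ and $|w|\le C\sigma(g_1)|z|$.

(ii) Let $g\in\Gamma\setminus\{I\}$ be $(p+1)$-proximal with $\lambda=\lambda_{p+1}(g)>0$. Then $\lambda^{-k}g^k$ converges to a point $\zeta_g\in\Gb$, and $F(\zeta_g)=E_{p+1}(g)$.
\end{lemma}

\begin{proof}
(i) Write $z=z_1+z_2$ with $z_1\in g_2V_0$ and $z_2\in g_1^{-1}W_0$. By uniform transversality $|z_i|\le C|z|$. Take $v=g_2^{-1}z_1=(M_2z_1',0)$ and $w=g_1z_2=(0,S_1z_2'')$.

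(ii) The factors $L_k,U_k$ of $g^k$ converge, because $g^kV_0\to V_g$ and $g^{-k}W_0\to W_g$. For every $y$ we have $S_ky''=(g^ky)''-L_k(g^ky)'$. Take $y\in W_g$, which is a graph over $W_0$. On $W_g$ the maps $\lambda^{-k}g^k$ converge to the projection onto the eigenline of $\lambda$, and this line is not in $V_g$. So $\lambda^{-k}S_k$ converges to a matrix of rank one, whose range, viewed in $W_0$, spans $E_{p+1}(g)$ together with $V_g$. Finally $\|\lambda^kM_k\|\le C\tau^k/\|\lambda^{-k}S_k\|\to0$.
\end{proof}

If $g\ne I$ is $(p+1)$-proximal, then $\lambda_{p+1}(g)$ is real, so part (ii) applies to $g^2$.

\section{Main results}

\subsection{Assumptions and statement of the main theorem}
Let $(A,Z)$ be a generic pair. We use the following assumptions.
\begin{itemize}
\item[(A1)] $E\|A\|^s<\infty$ for all $s>0$, and $\lim n^{-1}E\log\|\Pi_n\|<0$.
\item[(A2)] Given $A$, the vector $Z$ has a density $\rho_A(z)\le C(1+|z|)^{-d-\alpha}$, where $C$ and $\alpha>0$ are non-random.
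\item[(A3)] $\cA$ is dominated of index $p$.
\item[(A4)] $\Gamma$ acts irreducibly on $\wedge^{p+1}\R^d$, and the numbers $\log|\lambda_{p+1}(g)|$, for $(p+1)$-proximal $g\in\Gamma$, generate a dense subgroup of $\R$.
\item[(A5)] Almost surely $\rho_A\ge c$ on a fixed neighborhood of $0$, where $c>0$ is non-random.
\end{itemize}
Under (A1) and (A2) the series \eqref{ma} converges almost surely, and each $X_k$ is distributed as
\[
X=\sum_{n\ge0}\Pi_nZ_{n+1}.
\]
The functions $k_j$ are positive, finite and log-convex, and $k_j\le k_1<1$ for small $s>0$. Hence $\kappa_j\in(0,\infty]$, we have $k_j<1$ on $(0,\kappa_j)$, and $k_j(\kappa_j)=1$ when $\kappa_j<\infty$.

Assumption (A4) holds for every $p$ if the image of $\Gamma$ in $PGL_d(\R)$ is Zariski dense, for instance if $\Gamma$ has non-empty interior. Irreducibility is then clear. For the rest, let $\ell(g)=(\log|\lambda_i(g)|)_{i\le d}$. By Benoist's theorem \cite[Theorem 7.4]{BQ}, the vectors $\ell(g_1g_2)-\ell(g_1)-\ell(g_2)$, with $g_1,g_2,g_1g_2\in\Gamma$ all $j$-proximal for every $j$, generate a dense subgroup of the hyperplane of vectors with sum zero.

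\begin{theorem}\label{main}
Assume (A1)--(A4) and $\kappa_{p+1}<\alpha$. Then, as $u\to\infty$,
\[
u^{\kappa_{p+1}}P[X/u\in\cdot\,]\to\mu_{p+1}\quad\text{in }\M(\R^d\setminus\bC_p).
\]
The measure $\mu_{p+1}$ is homogeneous of order $-\kappa_{p+1}$, is concentrated on $\bC_{p+1}$, and satisfies $\mu_{p+1}=E[\mu_{p+1}\circ A^{-1}]$ on $\R^d\setminus\bC_p$. If (A5) also holds, then $\mu_{p+1}\ne0$ and its support is $\bC_{p+1}\setminus\bC_p$.
\end{theorem}

\begin{remark}
(i) When the assumptions hold for every $p$, each step removes the support of the preceding hidden limit, and the last limit charges every open subset of what remains. Together with Kesten's index this gives $d$ indices $\kappa_1<\dots<\kappa_d$. Section 3.6 contains such examples.

(ii) The proof studies $Ef(gX)$ as a function of the matrix $g$. We show that it is almost harmonic for the walk $g\Pi_n$ as soon as $s_{p+1}(g)$ is small, however large $\|g\|$ may be. A renewal theorem on $\Gb$ then gives the limit. This follows the plan of Goldie's implicit renewal theory \cite{Goldie}, in which the innovations are negligible because $\|g\|$ is small. Here they are not small in the $p$ leading directions, and they have to be absorbed into innovations from the more remote past.
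\end{remark}

The next lemma shows that the new index is indeed hidden, and says when it is finite.

\begin{lemma}\label{indices}
Assume (A1), (A3) and (A4). Then $\kappa_{p+1}<\infty$ if and only if $|\lambda_{p+1}(g)|>1$ for some $g\in\Gamma$. In that case $\kappa_j<\kappa_{p+1}$ for all $j\le p$.
\end{lemma}

\begin{proof}
Passing from $j$ to $j+1$ multiplies the integrand in \eqref{kj} by at most $s_{j+1}/s_j$. So $k_{p+1}\le\tau k_j$ for $j\le p$, which gives the last claim.

Let $|\lambda_{p+1}(g)|>1$, and take $j$ maximal with $|\lambda_j(g)|>1$. Then $\wedge^jg$ has a simple dominant eigenvalue, and nearby matrices preserve a narrow cone around its eigenline. Given $\vep>0$, products $g'$ of $n$ matrices close enough to $g$ therefore satisfy
\[
\|\wedge^jg'\|\ge c(1-\vep)^n|\lambda_1\cdots\lambda_j|^n,\qquad
\|\wedge^{j-1}g'\|\le C(1+\vep)^n|\lambda_1\cdots\lambda_{j-1}|^n .
\]
So $s_{p+1}(g')\ge s_j(g')$ grows exponentially, while $\|g'\|\le C^n$. Such products occur with probability at least $c^n$, whence $k_{p+1}(s)\to\infty$.

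Conversely, if $\kappa_{p+1}<\infty$ then $s_{p+1}$ is unbounded on $\Gamma$, since otherwise $k_{p+1}\le\tau$. The algebra spanned by $\wedge^{p+1}\Gamma$ is simple, so its trace form is non-degenerate. Thus there are finitely many $g_i\in\Gamma$ with $\max_i|\operatorname{tr}\wedge^{p+1}(gg_i)|\ge c\|\wedge^{p+1}g\|$ for all $g\in\Gamma$. The spectral radius of $\wedge^p(gg_i)$ is at most $C\|\wedge^pg\|$. Hence $\max_i|\lambda_{p+1}(gg_i)|\ge c\,s_{p+1}(g)$, which exceeds $1$ for some $g$.
\end{proof}

\subsection{A renewal theorem}
In Sections 3.2--3.4 the assumptions (A1)--(A4) and $\kappa_{p+1}<\alpha$ are in force. Write
\[
\kappa=\kappa_{p+1},\qquad q=\kappa+p,\qquad \omega(g)=\chi(g)\sigma(g)^\kappa=\sigma(g)^q/J(g),
\]
and let $\sigma_n,J_n,\chi_n,\omega_n$ be the values of $\sigma,J,\chi,\omega$ at $\Pi_n$. Stopping times refer to the sequence $(A_n)$. We put $T(r)=\inf\{n\ge0:\sigma_n>r\}$.

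The cocycle $\omega(g_1g)/\omega(g_1)$ extends continuously to $\Gb\times\Gamma_+$ as
\[
\omega(\zeta,g)=\frac{\sigma(\zeta g)^q}{\sigma(\zeta)^q\,\Delta(\zeta,g)\,J(g)}>0 .
\]
It is invariant under scaling of $\zeta$. The ratio $\omega(\xi,g)/\omega(g)$ is the value at $(\xi,g/\sigma(g))$ of a continuous function on the compact set $\cX^2$. So it is bounded and equicontinuous in $\xi$, uniformly in $g$.

The next lemma adapts the eigenfunction construction of \cite{K73,GLP}. Irreducibility is used as in \cite{Feng}.

\begin{lemma}\label{eigen}
(i) There is a continuous, scale invariant function $\varphi\asymp1$ on $\Gb$ with $E[\omega(\zeta,A)\varphi(\zeta A)]=\varphi(\zeta)$.

(ii) For $\zeta\in\Gb$ and $\zeta_g$ as in Lemma \ref{geom}, there is $g'\in\Gamma$ with $\sigma(\zeta g'\zeta_g)>0$.
\end{lemma}

\begin{proof}
Let $B_1,B_2$ be endomorphisms of $\wedge^{p+1}\R^d$ of norm one. By irreducibility,
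\[
E\big[\|B_1(\wedge^{p+1}\Pi_k)B_2\|^qJ_k^{-q-1}\big]>0
\]
for some $k$. By continuity and compactness, the sum of these expectations over $k\le k_0$ is bounded below for some $k_0$, uniformly in $B_1,B_2$. Since $\omega(g)\asymp\|\wedge^{p+1}g\|^qJ(g)^{-q-1}$, we get from \eqref{submult}
\begin{equation}\label{qm}
\sum_{k\le k_0}E\,\omega(\zeta,\Pi_kg)\ge c\,\omega(g),\qquad g\in\Gamma_+,
\end{equation}
first for $\zeta\in\Gamma_+$ and then, by continuity, for $\zeta\in\Gb$. To obtain (ii), divide by $\omega(g)$, let $g$ run through a sequence converging to $\zeta_g$, and use dominated convergence.

For (i), let $\mathcal P\varphi(\zeta)=E[\omega(\zeta,A)\varphi(\zeta A)]$ act on continuous scale invariant functions, and put $z_n=E\omega_n$. The sequence $Cz_n$ is submultiplicative and has growth rate $k_{p+1}(\kappa)=1$, so $z_n\ge1/C$. For $r<1$ the functions
\[
\varphi_r=\sum_nr^n\mathcal P^n1\Big/\sum_nr^nz_n
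\]
are uniformly bounded and equicontinuous on $\cX$, and $\varphi_r-r\mathcal P\varphi_r\to0$ as $r\uparrow1$. A limit point $\varphi$ satisfies $\mathcal P\varphi=\varphi$. By \eqref{qm}, $\sum_{k\le k_0}\mathcal P^{k+n}1\ge cz_n$, so $(k_0+1)\varphi\ge c$.
\end{proof}

Define a Feller Markov kernel on $\Gb$, and its potential, by
\[
Q\Phi(\zeta)=\frac{E[\omega(\zeta,A)\varphi(\zeta A)\Phi(\zeta A)]}{\varphi(\zeta)},\qquad G=\sum_{n\ge0}Q^n .
\]
The kernel commutes with scaling. Call a bounded continuous $H$ \emph{harmonic} if $QH=H$. As the weights are positive, the set where a harmonic function attains its supremum is invariant under right multiplication by $\Gamma$.

By \eqref{sv} and \eqref{submult},
\begin{equation}\label{drift}
Q^n(\sigma^{-\kappa})\le C\,E[\chi_n]\,\sigma^{-\kappa}\le C\tau^n\sigma^{-\kappa}.
\end{equation}
So $\sigma\to\infty$ almost surely along the $Q$-chain. By the Markov property at the first visit, the expected number of visits to $\{r<\sigma\le2r\}$ is bounded, uniformly in $r$ and in the starting point. Starting at $I$, this reads $\sum_nE[\omega_n;r<\sigma_n\le2r]\le C$. Summing over dyadic scales, we obtain for all $r>0$ and each fixed $\beta>0$
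\begin{equation}\label{green}
\sum_nE[J_n^{-1};\sigma_n>r]\le Cr^{-q},\qquad
\sum_nE[\omega_n\sigma_n^\beta;\sigma_n\le r]\le Cr^\beta .
\end{equation}
The sequence $\varphi(\Pi_n)\omega_n$ is a positive martingale. Optional stopping and \eqref{green} give, for every stopping time $T\le T(r)$,
\begin{equation}\label{stop}
E[\omega_T;T<\infty]\le C,\qquad E\Big[\omega_T\sum_{n<T}\sigma_n^\beta;\,T<\infty\Big]\le Cr^\beta .
\end{equation}

The following lemma is a Markov renewal theorem of the type of \cite{K74}. We prove it directly, by the Choquet--Deny method used in \cite[Chapter XI]{Feller}.

\begin{lemma}\label{renewal}
Let $\Phi$ be continuous on $\Gb$, vanish where $\sigma$ is small, and satisfy $|\Phi|\le C\sigma^{-\kappa}$. Then $G\Phi(t\xi)$ converges as $t\downarrow0$, uniformly in $\xi\in\cX$, to a scale invariant harmonic function.
\end{lemma}

\begin{proof}
By the bound on visits we may assume that $\Phi$ has compact support. That bound and \eqref{drift} give $|G\Phi|\le C\min(1,\sigma^{-\kappa})$.

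\emph{Step 1: $G\Phi$ is uniformly continuous.} Put
\[
\Theta(\xi,\zeta)=\frac{(\sigma^q\varphi\Phi)(\xi\zeta)}{\varphi(\xi)\Delta(\xi,\zeta)},\qquad
m_t=t^{-q}\sum_nE[J_n^{-1};\,t\Pi_n\in\cdot\,],
\]
with $\Theta=0$ when $\sigma(\xi\zeta)=0$. Then $G\Phi(rt\xi)=r^{-q}\int\Theta(\xi,r\zeta)\,m_t(\ud\zeta)$. The function $\Theta$ is bounded and continuous on $\cX\times\Gb$, and vanishes for small $\sigma(\zeta)$. By \eqref{green}, $m_t(\sigma>x)\le Cx^{-q}$ for all $t$ and $x$. So the integral is continuous in $(\xi,r)\in\cX\times[1,2]$, uniformly in $t$.

Consequently every sequence $t\downarrow0$ has a subsequence along which $G\Phi(t\,\cdot)$ converges locally uniformly. Since $G\Phi-QG\Phi=\Phi$, each limit is harmonic and uniformly continuous.

\emph{Step 2: a uniformly continuous harmonic function $H$ is scale invariant.} Take $g$ and $\lambda$ as in Lemma \ref{geom}(ii). Put $D(\zeta)=H(\lambda\zeta)-H(\zeta)$ and $\delta=\sup D$. Replacing $H$ by a limit of its dilates, we may assume that $D(\zeta)=\delta$ for some $\zeta$. Choose $g'$ with $\zeta^*=\zeta g'\zeta_g\in\Gb$. Since $D$ is harmonic, $D(\zeta g'g^k)=\delta$ for all $k$. As $\lambda^{-k}\zeta g'g^k\to\zeta^*$, uniform continuity gives $D(\lambda^k\zeta^*)\to\delta$. The partial sums of this sequence telescope and are bounded, so $\delta=0$. The same applies to $-H$. Thus the original $H$ is invariant under scaling by $\lambda$, and by (A4) under all scalings.

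\emph{Step 3: the limit is unique.} Let $(\zeta_n)$ be the $Q$-chain, and let $\pi$ be a stationary law of the chain $\xi_n=\zeta_n/\sigma(\zeta_n)$ on $\cX$. The increment $Y=\log(\sigma(\zeta_1)/\sigma(\zeta_0))$ is integrable by (A1) and \eqref{drift}. Jensen's inequality and \eqref{drift} give $E_\pi Y>0$. Integrating $\Phi=G\Phi-QG\Phi$ and using stationarity,
\[
\int_b^\infty\!\!\int\Phi(e^t\xi)\,\pi(\ud\xi)\,\ud t=E_\pi\int_b^{b+Y}G\Phi(e^t\xi_1)\,\ud t .
\]
Letting $b\to-\infty$, we see that $E_\pi[YH(\xi_1)]$ is the same for all subsequential limits $H$. Let $D$ be the difference of two limits. The subset of $\cX$ where $D$ is maximal is compact and invariant, so it carries a stationary law $\pi$. Then $(\max D)E_\pi Y=0$. Likewise $\min D=0$.
\end{proof}

\subsection{Estimates for the moving average}
Apply Lemma \ref{geom}(i) with $g_1=g\Pi_n$ and $g_2=A_{n+1}\cdots A_N$, and sum over $n$. For $g\in\Gamma_+$ and any vectors $z_n$ we obtain $v\in V_0$ and $w$ with
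\begin{equation}\label{absorb}
g\sum_{n<N}\Pi_nz_n=g\Pi_Nv+w,\qquad \sigma(g\Pi_N)|v|+|w|\le C\sigma(g)\sum_{n<N}\sigma_n|z_n| .
\end{equation}
Since $g\Pi_Nv\in\bC_p$, every convergent series satisfies
\begin{equation}\label{dist}
\dist\Big(g\sum_n\Pi_nz_n,\ \bC_p\Big)\le C\sigma(g)\sum_n\sigma_n|z_n| .
\end{equation}
So the distance of $X$ from $\bC_p$ is controlled by $R=\sum_n\sigma_n|Z_{n+1}|$. Let $R(r)$ be the part of this sum with $\sigma_n\le r$. Let $R(r,x)$ be the part with both $\sigma_n\le r$ and $\sigma_n|Z_{n+1}|\le x$.

Let $\cF$ be generated by all the matrices, and $\cF_n$ by all the matrices and all the innovations except $Z_{n+1}$. Given $\cF$, the innovations are independent. Fix $\beta=\min(1,\alpha/2)$, so that $E[|Z|^\beta\mid A]\le C$, and fix an integer $m>q/\beta$.

\begin{lemma}\label{bounds}
Fix $\ell>0$, and let $B=\{|gX+b|\le\ell\}$. Uniformly in $g\in\Gamma_+$, $b\in\R^d$, $x\ge0$ and $0<r\le u$,
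\begin{align}
J(g)\,P[B,\ |Z_{n+1}|\ge x\mid\cF_n]&\le CJ_n^{-1}(1+x)^{-p-\alpha},\label{b1}\\
J(g)\,P[B,\ T(r)<\infty]&\le Cr^{-q},\label{b2}\\
J(g)\,P\big[B,\ R(r,\tfrac{u}{m+1})>u\big]&\le Cu^{-q}(r/u)^{\beta m-q},\label{b3}\\
J(g)\,P[B,\ R(r)>u]&\le Cu^{-q}(r/u)^{\gamma},\label{b4}\\
J(g)\,P[B,\ R>u]&\le Cu^{-q},\label{b5}
\end{align}
where $\gamma=\min(\beta m-q,\alpha-\kappa)>0$. The first three bounds use only (A1)--(A3) and the first inequality in \eqref{green}.
\end{lemma}

\begin{proof}
Given $\cF_n$ and $Z_{n+1}''=z''$, the event $B$ confines $Z_{n+1}'$ to a set of volume at most $C/J(g\Pi_n)$, by \eqref{ldu}. On $\{|z|\ge x\}$ the density is at most $C(1+\max(x,|z''|))^{-d-\alpha}$. Integration over $z''$ gives \eqref{b1}. Taking $x=0$, summing over the events $\{T(r)=n\}$ and using \eqref{green} gives \eqref{b2}.

For \eqref{b3} put $x=u/(m+1)$. Let $N$ be the first index that maximizes $J_n$. It exists because $J_n\to0$, and it is $\cF$-measurable. If $R(r,x)>u$, then the sum $R'$ of its terms with $n\ne N$ exceeds $mx$. Independent variables $Y_n\in[0,1]$ satisfy the Chernoff bound $P[\sum Y_n\ge m]\le C(\sum EY_n)^m$. We apply it to the terms of $R'/x$, using $Y_n\le Y_n^\beta$, and get
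\[
P[R'>mx\mid\cF]\le Cu^{-\beta m}\Sigma^m,\qquad \Sigma=\sum_n\sigma_n^\beta\mathbf 1\{\sigma_n\le r\}.
\]
Since $R'$ does not involve $Z_{N+1}$, \eqref{b1} bounds the left side of \eqref{b3} by $Cu^{-\beta m}E[J_N^{-1}\Sigma^m]$.

Let $\nu_k$ be the number of indices with $2^k<\sigma_n\le2^{k+1}$, for $k\in\mathbb Z$. If $n$ and $n'$ are the first and the last of them, then $\chi_{n'}\le C\tau^{n'-n}\chi_n$ and $\sigma_{n'}\asymp\sigma_n$. Hence
\[
J_N^{-1}\le J_{n'}^{-1}\le C\tau^{\nu_k}J_n^{-1}.
\]
By \eqref{green}, $E[J_N^{-1}\nu_k^m]\le C2^{-kq}$. Minkowski's inequality for the measure $J_N^{-1}\,\ud P$ now gives
\[
E[J_N^{-1}\Sigma^m]^{1/m}\le C\sum_{2^k<r}2^{k(\beta-q/m)}\le Cr^{\beta-q/m},
\]
which proves \eqref{b3}.

By \eqref{b1} and \eqref{green},
\[
J(g)P[B,\ R(r)\ne R(r,x)]\le Cu^{-p-\alpha}\sum_nE[\omega_n\sigma_n^{\alpha-\kappa};\sigma_n\le r]\le Cu^{-q}(r/u)^{\alpha-\kappa}.
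\]
This proves \eqref{b4}. Finally, \eqref{b5} follows from \eqref{b2} and \eqref{b4} with $r=u$.
\end{proof}

Now fix $f\in C_c(\R^d\setminus\bC_p)$, allow constants to depend on $f$, and put
\[
h(g)=Ef(gX),\qquad g\in\Gamma_+ .
\]
By \eqref{dist}, $f(gX)\neq0$ forces $R>c/\sigma(g)$. So \eqref{b1} and \eqref{b5} give
\begin{equation}\label{hbound}
|h(g)|\le CJ(g)^{-1}\min(1,\sigma(g)^q)\le C\min(\chi(g),\omega(g)).
\end{equation}
For a stopping time $T$ we write, on $\{T<\infty\}$,
\[
X=\sum_{n<T}\Pi_nZ_{n+1}+\Pi_TX^{(T)},
\]
where $X^{(T)}$ is a copy of $X$ independent of the pairs $(A_n,Z_n)$ with $n\le T$.

\begin{lemma}\label{shift}
(i) There is a non-decreasing function $\varpi$ with $\varpi(0+)=0$ such that, for all $g\in\Gamma_+$ and $v,w,b\in\R^d$,
\[
J(g)\,\big|Ef(g(X+v)+w+b)-Ef(gX+b)\big|\le\varpi(|v|+|w|).
\]
(ii) For every $\eta>0$ there is $\delta>0$ such that
\[
|Ef(g(X+v)+w)-h(g)|\le\eta\,\omega(g)\quad\text{whenever }\ \sigma(g)|v|+|w|\le\delta .
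\]
(iii) The function $Jh$ extends continuously to $\Gb$. The extension vanishes at $\zeta$ if $f$ vanishes on $F(\zeta)$.
\end{lemma}

\begin{proof}
(i) The shift $w$ is handled by the uniform continuity of $f$ and \eqref{b1}. Adding $v$ to $X$ amounts to adding $A_1^{-1}v$ to $Z_2$. After $Z_1$ is integrated out, the integrand is bounded by $C/J(g)$, again by \eqref{b1}. So $v$ changes the expectation by at most
\[
CJ(g)^{-1}E\int|\rho_{A_2}(z-A_1^{-1}v)-\rho_{A_2}(z)|\,\ud z .
\]
The last expectation tends to $0$ with $v$, by continuity of translations in $L^1$ and dominated convergence.

(ii) Put $u=1/\sigma(g)$ and $T=T(\vep u)$, with $\vep$ small. For small $\delta$, \eqref{dist} shows that both $f(g(X+v)+w)$ and $f(gX)$ vanish unless $R>cu$. On $\{T=\infty\}$ we have $R=R(\vep u)$, so by \eqref{b4} this event contributes at most $C\vep^\gamma\omega(g)$.

On $\{T<\infty\}$, Lemma \ref{geom}(i) gives $gv=g\Pi_Tv_1+w_1$ with $|v_1|\le C\delta/\vep$ and $|w_1|\le C\delta$. Apply (i) to $g\Pi_T$ and $X^{(T)}$. By \eqref{green}, this event contributes at most
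\[
\varpi(C\delta/\vep)\,E[J(g\Pi_T)^{-1};T<\infty]\le C\varpi(C\delta/\vep)\,\vep^{-q}\,\omega(g).
\]
Choose first $\vep$ and then $\delta$.

(iii) Fix $\vep>0$ and consider $g$ with $\sigma(g)>\vep$, so that $\|M\|\le C/\vep$. Let $Y$ be the sum of $X$ and an independent vector with a continuous density supported in a small ball. By (i), $J(g)Ef(gY)$ is uniformly close to $J(g)h(g)$.

If $f(gY)\ne0$, then $Y'+UY''=M(gY)'$ is bounded. So $X$ is within a distance $C_\vep$ of the plane $g^{-1}W_0\in\cW$. By transversality and \eqref{dist},
\[
|Y|\le C\dist(X,\bC_p)+C_\vep\le CR+C_\vep .
\]
Let $0\le\vartheta\le1$ be continuous, compactly supported and equal to $1$ on a large ball. By \eqref{b5}, $J(g)E[f(gY)\vartheta(Y)]$ is also uniformly close to $J(g)h(g)$. This last quantity is the right side of \eqref{cov} with a continuous, compactly supported $\rho$. It is therefore continuous in $\zeta=(L,U,M,S)$, and it vanishes if $f=0$ on $F(\zeta)$. Both properties pass to the uniform limit.
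\end{proof}

\begin{lemma}\label{almost}
For every $\eta>0$ there is $\vep>0$ such that, for all $g\in\Gamma_+$ and all stopping times $T\le T(\vep/\sigma(g))$,
\[
\big|h(g)-E[h(g\Pi_T);T<\infty]\big|\le\eta\,\omega(g).
\]
\end{lemma}

\begin{proof}
Put $u=1/\sigma(g)$ and $R_T=\sum_{n<T}\sigma_n|Z_{n+1}|$, so that $R_T\le R(\vep u)$. Let $\delta>\vep$ be small.

On $\{T=\infty,\ R_T\le\delta u\}$ we have $f(gX)=0$ by \eqref{dist}. On $\{T<\infty,\ R_T\le\delta u\}$, \eqref{absorb} gives
\[
gX=g\Pi_T(X^{(T)}+v)+w,\qquad \sigma(g\Pi_T)|v|+|w|\le C\delta ,
\]
where $v,w$ are determined by the first $T$ pairs. By Lemma \ref{shift}(ii) and \eqref{stop}, replacing $f(gX)$ by $h(g\Pi_T)$ on this event costs at most $\eta\,\omega(g)/2$ if $\delta$ is small enough.

It remains to treat $\{R_T>\delta u\}$. By \eqref{b4},
\[
E[|f(gX)|;R_T>\delta u]\le C\delta^{-q}(\vep/\delta)^\gamma\omega(g).
\]
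By \eqref{hbound}, Markov's inequality given $\cF$, and \eqref{stop},
\begin{align*}
E[|h(g\Pi_T)|;T<\infty,\ R_T>\delta u]
&\le C\omega(g)(\delta u)^{-\beta}E\Big[\omega_T\sum_{n<T}\sigma_n^\beta;T<\infty\Big]\\
&\le C(\vep/\delta)^\beta\omega(g).
\end{align*}
Both terms are small when $\vep$ is.
\end{proof}

\subsection{Hidden regular variation generated by the coefficients}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Convergence.} Put $\psi(g)=h(g)-Eh(gA)$ and $\hat h=h/(\varphi\omega)=Jh/(\varphi\sigma^q)$. By Lemma \ref{shift}(iii) and \eqref{hbound}, $\hat h$ extends to a bounded continuous function on $\Gb$. Hence $\Phi=\hat h-Q\hat h$ is continuous. On $\Gamma_+$ it equals $\psi/(\varphi\omega)$. Since $|\psi|\le C\chi$ by \eqref{hbound}, we have $|\Phi|\le C\sigma^{-\kappa}$.

Fix $\eta>0$, and let $\vep_0$ be the constant from Lemma \ref{almost}. The choice $T=1$ there gives
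\begin{equation}\label{psismall}
|\psi(g)|\le\eta\,\omega(g)\quad\text{if }\sigma(g)\le\vep_0 .
\end{equation}
Let $0\le\vartheta\le1$ be a continuous function of $\sigma$, equal to $0$ for $\sigma\le\vep_0/2$ and to $1$ for $\sigma\ge\vep_0$. For $g\in\Gamma_+$ put $T=T(\vep_0/(2C_0\sigma(g)))$. Then $\vartheta(g\Pi_n)=0$ for $n<T$, by \eqref{submult}. Both $h(g\Pi_n)$ and $\psi(g\Pi_n)$ are bounded by $C\tau^n$, so we may telescope:
\[
E[h(g\Pi_T);T<\infty]=E\sum_{n\ge T}\psi(g\Pi_n)
=E\sum_{n\ge0}(\vartheta\psi)(g\Pi_n)+E\sum_{n\ge T}((1-\vartheta)\psi)(g\Pi_n).
\]
The first term on the right is $\varphi(g)\omega(g)\,G(\vartheta\Phi)(g)$. For $n\ge T$ we have $\chi(g\Pi_n)\le C\chi(g)\chi_T\tau^{n-T}$, and $\chi_T\le C(\sigma(g)/\vep_0)^\kappa\omega_T$. So, by \eqref{psismall} and \eqref{stop}, the second term is bounded in absolute value by
\[
C\eta\,\vep_0^\kappa\,\chi(g)\,E[\chi_T;T<\infty]\le C\eta\,\omega(g).
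\]
Together with Lemma \ref{almost} this gives $|\hat h-G(\vartheta\Phi)|\le C\eta$ on $\Gamma_+$, and by continuity on $\Gb$. The constant does not depend on $\eta$.

By Lemma \ref{renewal}, $\hat h(t\,\cdot)$ therefore converges uniformly on $\cX$, as $t\downarrow0$, to a scale invariant harmonic function $H$. Since $\omega(I/u)=u^{-\kappa}$,
\[
u^\kappa Ef(X/u)\to\varphi(I)H(I).
\]
By Section 2.1 we have convergence in $\M(\R^d\setminus\bC_p)$ to a homogeneous measure $\mu=\mu_{p+1}$.

\emph{Invariance.} For $a\in\cA$ we have $f\circ a\in C_c(\R^d\setminus\bC_p)$, because $a\bC_p\subset\bC_p$. By \eqref{psismall}, $u^\kappa\psi(I/u)\to0$. By \eqref{hbound}, $u^\kappa|h(A/u)|\le C\omega(A)$. Dominated convergence gives $\mu(f)=E\mu(f\circ A)$. In particular the closed cone $\cS=\bC_p\cup\supp\mu$ is mapped into itself by $\Gamma$.

\emph{The measure is concentrated on $\bC_{p+1}$.} Let $f\ge0$ vanish on $\bC_{p+1}$. The set where $H$ is maximal is closed, and is invariant under scaling and under right multiplication by $\Gamma$. By Lemmas \ref{geom}(ii) and \ref{eigen}(ii), it contains a point $\zeta^*=\zeta\zeta_g$ with $\zeta\in\Gb$. For $g_1\in\Gamma_+$ we have $F(g_1\zeta_g)=g_1E_{p+1}(g)\subset\bC_{p+1}$. Letting $g_1\to\zeta$ gives $F(\zeta^*)\subset\bC_{p+1}$. By Lemma \ref{shift}(iii), $\hat h(t\zeta^*)=0$ for all $t$. So $\max H=0$ and $\mu(f)=0$.

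\emph{The support under (A5).} We first note a small ball estimate. Let $c_n\ge0$ be $\cF$-measurable. On the event $\{\sum c_n^{\beta/2}\le K\}$,
\begin{equation}\label{smallball}
P\Big[\sum_nc_n|Z_{n+1}|\le\delta\ \Big|\ \cF\Big]\ge c(\delta,K)>0 .
\end{equation}
Indeed, the part of the sum with $c_n\le\vep$ has conditional $\beta$-th moment at most $CK\vep^{\beta/2}$. For small $\vep$ it is below $\delta/2$ with probability at least $1/2$. There are at most $K\vep^{-\beta/2}$ other terms, each with $c_n\le K^{2/\beta}$, and (A5) applies to them.

Taking $c_0=0$ and $c_n=\|\Pi_n\|$ for $n\ge1$ shows that $X-Z_1$ is arbitrarily small with positive probability. By (A5), the density of $X$ is then bounded below on a ball around $0$.

Let $u\ge1$ and $T=T(u)$. Since $T<\infty$ almost surely for the $Q$-chain, $E[\omega_T;T<\infty]\ge c$. By (A1) and \eqref{green},
\[
E[\omega_T\sigma_T;T<\infty]\le C\sum_nE[\omega_n\sigma_n;\sigma_n\le u]\le Cu .
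\]
Combine this with \eqref{stop} for the exponent $\beta/2$, with Markov's inequality, and with \eqref{smallball} for $c_n=\sigma_n\mathbf 1\{n<T\}/u$. We find a constant $K$, independent of $u$ and $\delta$, such that the event
\[
\Omega_u=\{T<\infty,\ \sigma_T\le Ku,\ R_T\le\delta u\}
\]
satisfies $c(\delta)\le E[\omega_T;\Omega_u]\le C$. Here $R_T$ is as in the proof of Lemma \ref{almost}.

On $\Omega_u$, \eqref{absorb} gives $X/u=g(X^{(T)}+v)+w$ with $g=\Pi_T/u$, $1\le\sigma(g)\le K$ and $|v|+|w|\le C\delta$. Also $J(g)^{-1}\ge cu^{-\kappa}\omega_T$, and the factors $M,U$ of $g$ are bounded. By \eqref{cov} there is $r>0$ such that, for all small $\delta$ and all $f\ge0$,
\[
u^\kappa Ef(X/u)\ge c\,E\bigg[\omega_T\iint_{|x'|,|y''|\le r}f\big((x',Lx'+Sy'')+w\big)\,\ud x'\,\ud y'';\ \Omega_u\bigg].
\]
The laws of $(g,w)$ under the measures $\omega_T\mathbf 1_{\Omega_u}\,\ud P$ live on a compact subset of $\Gb\times\R^d$. They have a non-zero weak limit point as $u\to\infty$. Let $(\zeta,w)$ lie in its support, with $\zeta=(L,U,M,S)$. The last inequality shows that
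\[
\{(x',Lx'+Sy'')+w:\ |x'|,|y''|\le r\}\subset\cS .
\]
Now let $\delta\to0$ along a sequence for which $\zeta$ converges in $\{1\le\sigma\le K\}$. Since $\cS$ is a closed cone, it contains $F(\zeta)$ for the limiting $\zeta$. Hence it contains a $(p+1)$-plane $V$.

Let $g\in\Gamma$ be $(p+1)$-proximal. By irreducibility, some $g'\in\Gamma$ moves the line $\wedge^{p+1}V$ out of the invariant hyperplane complementary to the dominant eigenline of $\wedge^{p+1}g$. Then $g^kg'V\to E_{p+1}(g)$. As $\cS$ is closed and $\Gamma$-invariant, it contains $\bC_{p+1}$. Finally, $\bC_{p+1}\setminus\bC_p$ is not empty, because every $(p+1)$-plane meets $W_0$ non-trivially, while $\bC_p\cap W_0=\{0\}$.
\end{proof}

\begin{remark}
The theorem extends to finite stretches of the process \eqref{ma}. For every $n$, in $\M((\R^d)^{n+1}\setminus\bC_p^{n+1})$,
\[
u^{\kappa}P[(X_0,\dots,X_n)/u\in\cdot\,]\to\int P[(x,A_1x,\dots,A_n\cdots A_1x)\in\cdot\,]\,\mu_{p+1}(\ud x).
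\]
Indeed, $X_k-A_k\cdots A_1X_0$ has a finite moment of some order above $\kappa$, so it is negligible for uniformly continuous test functions. One then conditions on $A_1,\dots,A_n$ and applies Theorem \ref{main}. Dominated convergence is justified by the bound $u^\kappa P[gX/u\in K_\vep]\le C\omega(g)$, which follows from \eqref{hbound} and the covering in Section 2.1.
\end{remark}

\subsection{Hidden regular variation generated by the innovations}
When the innovations have a tail index below $\kappa_{p+1}$, they determine the limit off $\bC_p$. So the threshold for $\alpha$ in Theorem \ref{main} cannot be lowered.

\begin{theorem}\label{heavy}
Assume (A1)--(A3) and $\alpha<\kappa_{p+1}\le\infty$. Suppose that $Z$ is independent of $A$ and that $u^\alpha P[Z/u\in\cdot\,]\to\nu$ in $\M(\R^d\setminus\{0\})$. Then
\[
u^\alpha P[X/u\in\cdot\,]\to\sum_{n\ge0}E[\nu\circ\Pi_n^{-1}]\quad\text{in }\M(\R^d\setminus\bC_p).
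\]
\end{theorem}

\begin{remark}
For $\alpha<\kappa_1$ this is the known limit from \cite{RW,HS}, which holds on all of $\R^d\setminus\{0\}$. The theorem shows that the formula remains valid off $\bC_p$ up to $\kappa_{p+1}$. For $\kappa_1<\alpha<\kappa_{p+1}$ the tail of the innovations is negligible on Kesten's scale. It reappears as hidden regular variation whenever $\nu$ charges the complement of $\bC_p$.
\end{remark}

\begin{proof}
Take any $\kappa\in(\alpha,\kappa_{p+1})$ and put $q=\kappa+p$. Then $\sum_nE[J_n^{-1}\sigma_n^q]<\infty$. So the first inequality in \eqref{green} holds, and hence so do \eqref{b1}--\eqref{b3}.

Let $f\in C_c(\R^d\setminus\bC_p)$. By \eqref{dist}, there is $c>0$ such that $f(\sum\Pi_nz_n)\ne0$ forces $\sum\sigma_n|z_n|>c$. Call $n$ \emph{large} if $\sigma_n|Z_{n+1}|>cu/(m+1)$. By \eqref{b2} and \eqref{b3} with $g=I/u$, the event that no index is large contributes $O(u^{-\kappa})=o(u^{-\alpha})$ to $Ef(X/u)$.

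Given $\cF_n$, the vector $X-\Pi_nZ_{n+1}$ is fixed, and for large $u$ no index below $n$ is large. Therefore
\[
u^\alpha E[f(X/u);\ n\text{ is the first large index}\mid\cF_n]\to\int f(\Pi_nz)\,\nu(\ud z)
\]
almost surely. By \eqref{b1} the left side is bounded in absolute value by $C\chi_n\sigma_n^\alpha$. Since $k_{p+1}(\alpha)<1$, we have $\sum_nE[\chi_n\sigma_n^\alpha]<\infty$. Dominated convergence completes the proof.
\end{proof}

\subsection{Positive matrices and autoregressions}
Recall that $X(i)$ denotes the $i$-th coordinate of $X$.

\begin{corollary}\label{positive}
Assume (A1), (A2) and (A5), and let the image of $\Gamma$ in $PGL_d(\R)$ be Zariski dense.

(i) If $\cA$ is uniformly positive and $\kappa_2<\alpha$, then for all $i\ne j$
\[
P[X(i)>u,\ X(j)<-u]\sim c_{ij}\,u^{-\kappa_2},\qquad 0<c_{ij}<\infty .
\]

(ii) Suppose that $A/\|A\|$ lies in a compact set of matrices all of whose minors are positive. Let $\epsilon\in\{-1,1\}^d$ have exactly $p\ge1$ sign changes, and let $\kappa_{p+1}<\alpha$. Then
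\[
P[\epsilon_iX(i)>u,\ i=1,\dots,d]\sim c_\epsilon\,u^{-\kappa_{p+1}},\qquad 0<c_\epsilon<\infty .
\]
\end{corollary}

\begin{proof}
By homogeneity, the limit measures give no mass to the hyperplanes $\{x(i)=\pm1\}$. So it suffices to check, with $p=1$ in (i), that (A3) holds and that the open set in question is bounded away from $\bC_p$ and meets $\bC_{p+1}$.

(i) Domination was noted in Section 2.2. The non-zero vectors of $\bC_1$ have all coordinates of one strict sign. By irreducibility, some plane in $\Lambda_2$ has a non-zero $(i,j)$ Pl\"ucker coordinate, and on that plane $(x(i),x(j))$ takes every value.

(ii) For each $j$ the matrices $\wedge^ja$, $a\in\cA$, are uniformly positive. Hence $s_{p+1}(g)/s_p(g)=s_2(\wedge^pg)/s_1(\wedge^pg)\le C\tau^n$ on $\Gamma_n$, which gives (A3). It also follows that every plane in $\Lambda_j$ has Pl\"ucker coordinates of one strict sign.

The rest is the classical argument of \cite{GK}. Choose $i_0<\dots<i_p$ along which $\epsilon$ alternates. A vector $x$ in a plane of $\Lambda_p$ satisfies a relation $\sum_k(-1)^kb_kx(i_k)=0$, where the $b_k>0$ are Pl\"ucker coordinates. If $\epsilon_ix(i)\ge0$ for all $i$, then all the $x(i_k)$ vanish, and so $x=0$. Thus the orthant of $\epsilon$ meets $\bC_p$ only at the origin.

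A plane of $\Lambda_{p+1}$ contains a non-zero vector that vanishes at the $p$ positions $i$ with $\epsilon_i\ne\epsilon_{i+1}$. By Cramer's rule, this vector or its negative has the strict sign $\epsilon_i$ at all other positions. A small perturbation within the plane has the sign $\epsilon_i$ everywhere.
\end{proof}

For an example with all $d$ indices finite, let $A=\exp(N)A'$ with $A'$ uniform on a small ball of matrices with positive minors, and $N$ an independent normal variable with sufficiently negative mean. Let $Z$ be an independent standard normal vector. Lemma \ref{indices} gives $\kappa_1<\dots<\kappa_d<\infty$, and Theorem \ref{main} applies for every $p$.

\begin{corollary}
Consider the autoregression $Y_k=\sum_{i=1}^d\theta_{k,i}Y_{k-i}+N_k$. Let the $N_k$ be i.i.d.\ standard normal. Let the vectors $\theta_k$ be i.i.d., independent of $(N_k)$, with compact support in $(0,\infty)^d$ having non-empty interior. Suppose that the companion matrices satisfy (A1) and that their index $\kappa_2$ is finite. Then $\kappa_2>\kappa_1$, and the stationary solution satisfies
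\[
P[Y_0>u,\ Y_1<-u]\sim c\,u^{-\kappa_2},\qquad 0<c<\infty .
\]
For $d=2$, the index $\kappa_2$ is finite as soon as $P[\theta_{0,2}>1+\theta_{0,1}]>0$.
\end{corollary}

\begin{proof}
Observe the state $(Y_k,\dots,Y_{k-d+1})$ every $d$ steps. This does not change the $\kappa_j$. The new coefficient is a product of $d$ companion matrices, and is uniformly positive. The new innovation is the image of a standard normal vector under a bounded unipotent matrix that depends only on the $\theta_k$. So (A5) holds, and (A2) holds for every $\alpha$.

The rows of the product are $r_d,\dots,r_1$, where $r_0,\dots,r_{1-d}$ is the standard basis and $r_k=\sum_i\theta_{k,i}r_{k-i}$. Any $d$ consecutive vectors $r_k$ form a basis. So the map from $(\theta_1,\dots,\theta_d)$ to the product is continuous and injective, hence open, and $\Gamma$ has non-empty interior. Now apply Corollary \ref{positive}(i) and Lemma \ref{indices}. For $d=2$ and $\theta_2>1+\theta_1$, both roots of $\lambda^2=\theta_1\lambda+\theta_2$ lie outside the unit circle.
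\end{proof}

\begin{remark}
Our results do not cover the boundary case $\alpha=\kappa_{p+1}$, matrices without domination, or innovations for which no iterate of the recursion satisfies (A2). Domination keeps the negative powers of singular values in \eqref{kj} almost multiplicative, and the density determines the cost of cancellation. We make no claim that \eqref{kj} gives the hidden index without them.
\end{remark}

\end{document}
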